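# An Algebraic Characterisation of Lossless Peer-to-Peer Database Systems over Finitely Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a peer-to-peer (p2p) database system exchange only facts of which they are certain, so the system may miss answers that follow in classical logic. We determine when coordination rules with a bounded number of variables remove this loss, in the following setting. The nodes share finitely many unary types. Each node has its own finite language of constraints on types, which includes equality, the single types, and every unary constraint definable in the network. Rules and queries speak about the types of public individuals. For all such languages and all weakly connected networks, we give a decidable necessary and sufficient condition for some fixed number of variables to recover all classical answers on all data. When the condition fails, rules with $k$ variables lose an answer on data with $O(k^6)$ public individuals. In a strongly connected network the only causes of loss are a pigeonhole principle and a counting principle.

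## 1 Introduction

Franconi, Kuper, Lopatenko and Serafini [10] interpret a coordination rule as a channel: it fires when its source is certain of its body. They observe that this semantics gives fewer answers than the classical one, and that the two agree on positive queries when nodes and rules have the minimal model property. What happens when the nodes hold disjunctive information? Is the loss caused by a poor choice of rules, or by the exchange of certain facts itself?

Take two databases about firms, each firm being solvent or insolvent. An auditor ($DB_1$) knows that $a$ or $b$ is insolvent. A bank ($DB_2$) knows that $c$ is insolvent if $a$ is, and also if $b$ is. Classically $c$ is insolvent, but rules about single firms transfer nothing. The rule

$$1:(\texttt{Insolvent}(x)\vee\texttt{Insolvent}(y))\Rightarrow 2:(\texttt{Insolvent}(x)\vee\texttt{Insolvent}(y))$$

repairs this instance. However, the auditor's private records may imply a disjunction about any number of firms, and no fixed rule of this kind carries all of them. If rules also run from the bank to the auditor, the auditor can import the implications and draw the conclusion itself. If both nodes can hold long constraints, it is no longer clear who should do the reasoning, or whether anybody can.

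We settle this question for nodes whose tables constrain finitely many shared unary types, provided that every node can store equalities and all the unary facts definable in the network (Definition 1). The rules of *width* $k$ transfer every certain fact about the types of $k$ public individuals. The nodes may use different constraint languages, and these may be NP-hard.

The answer is in terms of finitely many *barriers*, which are pairs of sets of types determined by all the languages together. Theorem 11 shows that some width recovers the classical answers at a node $o$ exactly when:

- every node has a path to $o$;
- every node which cannot be reached from $o$ has a near-unanimity polymorphism;
- at each barrier, all nodes but at most one have a polymorphism which is near-unanimous relative to that barrier.

The exceptional node may change from one barrier to the next. We also show that these conditions are decidable, and that otherwise the width must grow polynomially with the number of public individuals.

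Classical p2p query answering is undecidable in general [12]. Calvanese et al. [9] showed that an epistemic semantics restores decidability for peers with decidable schemas and conjunctive mappings. Adjiman et al. [1] obtain classical consequences in propositional networks by exchanging clauses, with no bound on their length. Exchanging only certain facts is also the idea of the Nelson–Oppen method for convex theories [15]. The link between disjunctive knowledge bases and constraint satisfaction is developed in [8].

The closest results are algebraic. Baker and Pixley [2] showed that near-unanimity characterises the relations determined by their projections of bounded arity; see also [7]. Valeriote [19] asked when subpowers of *one* algebra with the same $k$-ary projections must intersect, and showed that this fails in the presence of unary or affine behaviour. The converse follows from the bounded width theorem [6, 4]. In our terms, these results treat a node which can export everything it knows, and nodes which all have the same language. Theorem 10 treats several different algebras and contains both cases, without their sharp bounds on $k$. We know of no earlier characterisation of this kind. The new difficulty is that the facts imported by a node need not be expressible in its own constraint language. From earlier work we take minimal idempotent polynomials [13], absorption [5], and projective subuniverses, also called cube term blockers [14, 21].

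Section 2 introduces the systems and the barriers. Section 3 proves sufficiency, then necessity, then the characterisation, and ends with acyclic, Boolean and homogeneous systems.

## 2 The Basic Framework

Fix a finite set $D$ of at least two *types*. A relation is *pp-definable* from a set of relations if it can be defined from them and equality using conjunction and existential quantification.

**Definition 1 (Schema)** *A* schema *consists of a weakly connected loopless digraph on nodes $1,\dots,m$, where $m\ge2$, and a finite set $\Gamma_i$ of relations on $D$ for each node. We require:*

**(S)** *each $\Gamma_i$ contains equality, all singletons $\{d\}$, and every nonempty unary relation pp-definable from $\Gamma_1\cup\dots\cup\Gamma_m$.*

Thus a fact about one individual which can be derived in the network can also be stored at any node. Condition (S) is assumed throughout.

Node $i$ has a unary predicate $d^i$ for each $d\in D$, a unary predicate $\mathit{Pub}^i$, and a table $T^i_R$ for each $R\in\Gamma_i$. For $\varphi\subseteq D^q$, write $\varphi^i(\mathbf x)$ for $\bigvee_{\mathbf d\in\varphi}\bigwedge_l d_l^i(x_l)$.

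**Definition 2 (Local database)** *The* data *consist of a nonempty finite set $N$ of* public *constants and, for each node, finitely many ground atoms over its tables. These atoms may also mention other,* private *constants. The theory $DB_i$ contains these atoms, the atoms $\mathit{Pub}^i(c)$ for $c\in N$, the axioms $\forall\mathbf x\,(T^i_R(\mathbf x)\to R^i(\mathbf x))$, and an axiom saying that every object has exactly one type.*

**Definition 3 (System of width $k$)** *For $k\ge1$, the* system of width $k$ *has, for each edge $i\to j$ and each $\varphi\subseteq D^k$, the coordination rule*
$$i:(\mathit{Pub}^i(x_1)\wedge\dots\wedge \mathit{Pub}^i(x_k)\wedge\varphi^i(\mathbf x))\Rightarrow j:\varphi^j(\mathbf x).$$

We use the extended local semantics of [10]. Interpretations have a common domain in which constants denote themselves. A *p2p model* assigns to each node a possibly empty set $\mathcal M_i$ of models of $DB_i$. For each rule and each assignment, if the body holds throughout $\mathcal M_i$, then the head must hold throughout $\mathcal M_j$. A *classical model* is a single model of all the $DB_i$ in which the rules hold as universally quantified implications.

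**Definition 4 (Query answers)** *A* query *at a node $o$ is a relation $\varphi\subseteq D^q$. A tuple $\mathbf c\in N^q$ is a* p2p answer *if $\varphi^o(\mathbf c)$ holds throughout $\mathcal M_o$ in every p2p model. It is a* classical answer *if $\varphi^o(\mathbf c)$ holds in every classical model.*

**Definition 5 (Lossless schema)** *A schema is* lossless at $o$ *if there is a $k$ such that, on all classically consistent data, the p2p answers of the system of width $k$ to every unary query at $o$ are the classical ones.*

### 2.1 Relational Form of the Two Semantics

Let $A_i$ be the set of *polymorphisms* of $\Gamma_i$, that is, the operations on $D$ which preserve its relations when applied coordinatewise. Let $C=\bigcap_iA_i$. By (S), all these operations are idempotent: $f(x,\dots,x)=x$. For $X\subseteq D^N$, let $\mathrm{Sg}_i(X)$ be the closure of $X$ under $A_i$.

For a tuple $I$ of coordinates, possibly with repetitions, $x[I]$ and $X[I]$ denote projections. We say that $X$ *$k$-covers* $v$ if $v[I]\in X[I]$ for all $I\in N^k$.

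The *minors* of an $L$-ary operation $t$ are the $L$ binary operations
$$t_l(x,y)=t(x,\dots,x,y,x,\dots,x),\qquad y\text{ in position }l.$$
An operation is *near-unanimity* (NU) if it has arity at least three and all its minors equal $x$. We use three standard facts.

- **(F1)** A nonempty relation is pp-definable from $\Gamma_i$ if and only if it is preserved by $A_i$ [11].
- **(F2)** A relation preserved by an NU operation of arity $k+1$ contains every tuple which it $k$-covers [2].
- **(F3)** It is decidable whether a finite structure with finitely many relations has an NU polymorphism [3, 20].

Let $S_i\subseteq D^N$ be the set of type assignments to $N$ which occur in models of $DB_i$. Private constants act as existential variables. So $S_i$ is preserved by $A_i$, and by (F1) every nonempty relation preserved by $A_i$ arises in this way. A *$k$-family* is a sequence of sets $X_i\subseteq S_i$ such that $X_j[I]\subseteq X_i[I]$ for all edges $i\to j$ and all $I\in N^k$.

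**Lemma 1** *A tuple $\mathbf c$ is a p2p answer to $\varphi$ at $o$ in width $k$ if and only if $X_o[\mathbf c]\subseteq\varphi$ for every $k$-family. It is a classical answer if and only if $(\bigcap_iS_i)[\mathbf c]\subseteq\varphi$.*

*Proof.* Given a p2p model, let $X_i$ be the set of assignments occurring in $\mathcal M_i$. The rule for the relation $X_i[I]$ gives $X_j[I]\subseteq X_i[I]$.

Given a $k$-family, let $\mathcal M_i$ consist of the models of $DB_i$ with $\mathit{Pub}^i=N$ and assignment in $X_i$. Consider a rule for a relation $\psi$ on an edge $i\to j$. If $X_i$ is empty, so is $X_j$, and the rule holds. Otherwise its body holds throughout $\mathcal M_i$ only at tuples $I\in N^k$ with $X_i[I]\subseteq\psi$, and then $X_j[I]\subseteq\psi$.

In a classical model, adjacent nodes give the same type to each public constant, and hence so do all nodes. Conversely, each member of $\bigcap_iS_i$ extends to a classical model with $\mathit{Pub}^i=N$. □

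Taking $X_i=\bigcap_jS_j$ shows that every p2p answer is a classical answer. The converse depends on the following property.

**Definition 6 (Intersection property)** *A* $k$-agreement *is a sequence of nonempty sets $X_1,\dots,X_m\subseteq D^N$ with $X_1[I]=\dots=X_m[I]$ for all $I\in N^k$. It is* realisable *if $\bigcap_i\mathrm{Sg}_i(X_i)\ne\emptyset$. The schema has the* intersection property *if there is a $k$ such that all $k$-agreements, for all $N$, are realisable.*

### 2.2 Barriers

An *algebra* will be a nonempty subset of a finite power of $D$ closed under $C$, or a quotient of such a set, with the operations of $C$. We write $\le$ for "subalgebra of". By (S) and (F1), each $V\le D$ is preserved by every $A_i$.

Let $Q'$ be a nonempty proper subset of an algebra $Q$. It is *projective* if each $f\in C$ has a position such that $f(Q,\dots,Q',\dots,Q)\subseteq Q'$, with $Q'$ in that position. A projective subset is a subalgebra. The subset $Q'$ is *absorbing* if it is a subalgebra and some $f\in C$ satisfies $f(Q',\dots,Q,\dots,Q')\subseteq Q'$ for every position of $Q$. An algebra with no absorbing subset is *absorption-free*.

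An algebra $M$ is *abelian* if the diagonal is a class of a congruence of $M^2$. It is *simple affine* if it carries the structure of a faithful simple module over a finite ring $K$, and $C$ induces on it exactly the operations $\sum\alpha_lx_l$ with $\sum\alpha_l=1$. By Wedderburn's theorem such a ring is simple. We need one more fact.

- **(F4)** A finite simple abelian idempotent algebra with at least two elements is either simple affine, or a two-element set whose operations are projections [17, 18].

Let $F$ be the finite set of binary operations in $C$, and put
$$G(Q',Q)=\{g\in F\mid g(Q',Q)\subseteq Q'\}.$$
For $G\subseteq F$, node $i$ is *$G$-unanimous* if some $t\in A_i$ has all its minors in $G$. For $G=\{x\}$ this says that $\Gamma_i$ has an NU polymorphism. Note that $t$ need only preserve the language of node $i$, whereas its minors must preserve all the languages.

**Definition 7 (Barrier)** *A* barrier *is a pair $(V',V)$ with $V\le D$, such that either $V'$ is projective in $V$ (a* projective barrier*), or $V'$ is a class of a congruence $\theta$ with $V/\theta$ simple affine (an* affine barrier*). The* barrier condition *holds if, for every barrier $(V',V)$, all nodes but at most one are $G(V',V)$-unanimous.*

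## 3 Computing the Classical Answers

To realise an agreement, we shrink a set of candidate assignments in a bounded number of steps. At a barrier, the exceptional node chooses how to shrink it, and the other nodes follow. We begin by showing that they are able to do so.

### 3.1 Following Another Node

The *box* of $Y\le D^N$ is $\prod_{c\in N}Y[c]$. A *polynomial* of $Y$ is a map $x\mapsto f(x,y_1,\dots,y_s)$ with $f\in C$ and $y_1,\dots,y_s\in Y$. We regard it as a map on the whole box. It acts coordinatewise, and it maps $Y$ into $Y$.

**Definition 8 (Moves)** *For $G\subseteq F$, the set $T_G(Y)$ of* $G$-moves *is the least set which contains the identity, and contains $x\mapsto g(\phi(x),\psi(x))$ whenever $g\in G$, $\phi\in T_G(Y)$, and $\psi$ is a polynomial of $Y$.*

By induction on their construction, moves are polynomials and are closed under composition. Restriction to coordinates $I$ maps $T_G(Y)$ onto $T_G(Y[I])$. If $Y\le Y'$ have the same box, then $T_G(Y)\subseteq T_G(Y')$.

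A *sort* is a pair $(V,e)$, where $V\le D$ and $e\in T_G(V)$ satisfies $e\circ e=e$ and has a range of the least size occurring in $T_G(V)$. Every move $\phi$ of $V$ is injective on $e(V)$, since otherwise $\phi\circ e$ would have a smaller range.

Every $Y$ has a move which gives a sort in each coordinate. Indeed, choose $\phi\in T_G(Y)$ minimising the sum of the sizes of its coordinate ranges. Suppose that some coordinate admitted a move with a smaller range. Lifting it to $\chi\in T_G(Y)$, we would get a smaller sum for $\chi\circ\phi$. So $\phi$ is minimal in each coordinate, and we may take a power $e$ of $\phi$ with $e\circ e=e$.

**Definition 9 (Following)** *The finite structure $\mathfrak B_i(G)$ has as its universe the disjoint union of the sets $e(V)$ over all sorts. It has a relation $e(R)$, with each coordinate in the corresponding sort, whenever:*

- *$R$ is a nonempty relation preserved by $A_i$, of arity at most the largest arity in $\Gamma_i$;*
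- *$e\in T_G(R)$ gives a sort in each coordinate.*

*Node $i$* follows *$G$ if $\mathfrak B_i(G_0)$ has an NU polymorphism for some $G_0\subseteq G$.*

**Lemma 2** *A $G$-unanimous node follows $G$.*

*Proof.* Let $t\in A_i$ have its minors in $G$. On each sort $(V,e)$ define $w_1=e\circ t$, and let $w_{s+1}=w_1(w_s,\dots,w_s)$, with disjoint lists of variables. These operations are well defined because $t$ preserves $V$, and they are idempotent on $e(V)$. Acting sort by sort, they preserve each relation $e(R)$, because $e(R)\subseteq R$ and $t$ preserves $R$.

Put $s=|D|$, and let $a,b\in e(V)$. A minor of $w_s$ evaluated at $(a,b)$ is the last term of a sequence
$$b_0=b,\qquad b_{r+1}=e(t_{l_r}(a,b_r))\quad(0\le r<s).$$
Two terms coincide, say $b_r=b_{r'}=b^*$ with $r<r'$. Define $\phi_r(x)=b^*$ and $\phi_{h+1}(x)=e(t_{l_h}(x,\phi_h(x)))$ for $r\le h<r'$. Each $\phi_h$ is a polynomial, so $\phi_{r'}$ is a $G$-move.

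We have $\phi_{r'}(a)=b^*$ by construction, and $\phi_{r'}(b^*)=b^*$ by idempotence. Since moves are injective on $e(V)$, we get $b^*=a$. All later terms then equal $a$, so $b_s=a$.

Thus $w_s$ is NU on each sort, after adding dummy arguments if necessary. On arguments from different sorts, let it return the near-unanimous value if there is one, and any value otherwise. This is an NU polymorphism of $\mathfrak B_i(G)$. □

The next lemma is a relative form of (F2).

**Lemma 3** *There is a $\kappa\ge1$ with the following property. If node $i$ follows $G$, then every $Y\le D^N$ has a $G$-move $e$ such that $e(v)\in\mathrm{Sg}_i(Y)$ whenever $Y$ $\kappa$-covers $v$.*

*Proof.* There are finitely many structures $\mathfrak B_i(G)$. Choose $\kappa$ so that each of them which has an NU polymorphism has one of arity at most $\kappa+1$. As $T_G$ grows with $G$, we may assume that $\mathfrak B_i(G)$ itself has one.

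Take a pp-definition of $\mathrm{Sg}_i(Y)$ over $\Gamma_i$, with set of variables $N^*\supseteq N$. Let $Y^*\le D^{N^*}$ consist of the assignments which satisfy all its atoms and whose restriction to $N$ lies in $Y$. Then $Y^*[N]=Y$. The members of $S^*=\mathrm{Sg}_i(Y^*)$ also satisfy all the atoms. By (S), $S^*$ has the same box as $Y^*$.

Choose $e\in T_G(Y^*)$ giving a sort in each coordinate. For each atom, with tuple of variables $I$, the set $e(S^*[I])$ is a relation of $\mathfrak B_i(G)$. Let $\Sigma$ be the set of all $z\in\prod_{c\in N^*}e(Y^*[c])$ such that $z[I]\in e(S^*[I])$ for each atom. Then $\Sigma$ is preserved by the NU polymorphism, it contains $e(Y^*)$, and its members satisfy all the atoms. Hence
$$e(Y)\subseteq\Sigma[N]\subseteq\mathrm{Sg}_i(Y).$$
If $Y$ $\kappa$-covers $v$, then $e(Y)$ $\kappa$-covers $e(v)$. By (F2), $e(v)\in\Sigma[N]$. □

### 3.2 Reaching a Common Model

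Let $S_i\subseteq D^N$ be preserved by $A_i$, for each $i$. For $k\ge1$, an algebra $Z\le D^N$ is *$k$-supported* if
$$(Z\cap S_i)[I]=Z[I]\qquad\text{for all }i\text{ and all }I\in N^k.$$
An algebra $Q$ is *reducible* if it has a proper subalgebra $Q'$ such that all nodes but at most one follow $G(Q',Q)$.

If $Q'$ is absorbing, the absorbing operation belongs to every $A_i$ and has its minors in $G(Q',Q)$. By Lemma 2, therefore, *irreducible algebras are absorption-free*.

**Lemma 4** *Let $Q\le D^r$ be reducible, let $k\ge r$, and let $Z$ be $(k+\kappa)$-supported. There is a $k$-supported $Z'\le Z$ such that, for all $I\in N^r$:*

1. *if $Z[I]=Q$, then $Z'[I]\ne Q$;*
2. *if $Z[I]$ is irreducible, then $Z'[I]=Z[I]$.*

*Proof.* Choose a proper $Q'\le Q$ and a node $h$ such that all other nodes follow $G=G(Q',Q)$. Let $J$ be the set of all $f\in C$ with $f(Q',Q,\dots,Q)\subseteq Q'$. For an algebra $Y$ and $x\in Y$, put
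$$J(x,Y)=\{f(x,y_1,\dots,y_s)\mid f\in J,\ y_1,\dots,y_s\in Y\}.$$
This set contains $x$, and its formation commutes with projections. It is a subalgebra: since $Q'$ is one, applying an operation of $C$ to members of $J$ with a common first variable gives a member of $J$. Substituting a member of $J$ into the first argument of another also gives a member of $J$. So $x'\in J(x,Y)$ implies $J(x',Y)\subseteq J(x,Y)$.

Let $X=Z\cap S_h$. Choose $x\in X$ with $J(x,X)$ of least size, and set $Z'=J(x,Z)$. Since $G\subseteq J$,
$$g(Z',Z)\subseteq Z'\qquad\text{for all }g\in G.\tag{1}$$
For every tuple $I$ of length at most $k$ we have $X[I]=Z[I]$, and hence
$$Z'[I]=J(x,X)[I].\tag{2}$$
As $J(x,X)\subseteq Z'\cap S_h$, this is the support condition for node $h$.

Now let $i\ne h$, $v\in Z'$ and $I\in N^k$. The algebra $Y=\{y\in Z\cap S_i\mid y[I]=v[I]\}$ $\kappa$-covers $v$. Lemma 3 gives a $G$-move $e$ of $Y$ with $e(v)\in\mathrm{Sg}_i(Y)$. Thus $e(v)\in S_i$, and $e(v)[I]=v[I]$ by idempotence. Polynomials of $Y$ map $v$ into $Z$, so (1) and induction on the construction of $e$ give $e(v)\in Z'$. Hence $Z'$ is $k$-supported.

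For item 1, suppose that $Z'[I]=Z[I]=Q$. By (2), some $x'\in J(x,X)$ has $x'[I]\in Q'$. Minimality gives $J(x',X)=J(x,X)$. Therefore $Q=J(x'[I],Q)\subseteq Q'$, a contradiction.

For item 2, suppose that $Z'[I]\ne Z[I]$. By (1), $G\subseteq G(Z'[I],Z[I])$, so $Z[I]$ is reducible. □

Irreducible algebras need a different step. The next lemma is known in substance [5, 21]. We include a proof of the form we need, following the method of [5]. A relation is *subdirect* if it projects onto each factor, and *full* if it is the whole product.

**Lemma 5** *Let $M$ be a simple, non-abelian, absorption-free algebra with no projective subset. Let $Q$ be absorption-free.*

1. *A subdirect $R\le Q\times M$ is full or is the graph of a homomorphism $Q\to M$.*
2. *A subdirect $R\le Q\times M^d$ whose projections to any two of its $d+1$ factors are full is itself full.*

*Proof.* For each nonempty proper $U\subset M$ there is $f_U\in C$ with $f_U(M,\dots,U,\dots,M)\supsetneq U$ in every position. Write $f*g=f(g,\dots,g)$, with disjoint lists of variables. By idempotence, $f*g$ has this property for $U$ if either $f$ or $g$ has it. So the $*$-product of all the $f_U$ has it for every $U$. The $|M|$-th $*$-power $\tau$ of this product then satisfies $\tau(M,\dots,\{a\},\dots,M)=M$, for all $a$ and all positions.

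For $R\le B\times M$, write $R(b)=\{a\mid(b,a)\in R\}$. We make three observations.

(a) *If $B$ is absorption-free, $R$ is subdirect, and some $R(b)$ equals $M$, then $R$ is full.* Otherwise $\{b\mid R(b)=M\}$ would be absorbing, by means of $\tau$.

(b) *If any two elements of $M$ lie in a common $R(b)$, then some $R(b)$ equals $M$.* Suppose that any $s\ge2$ elements do, and fix $a_1,\dots,a_{s-1}$. The pairs $(a,a')$ which lie in a common $R(b)$ together with $a_1,\dots,a_{s-1}$ form a reflexive subalgebra of $M^2$. It contains $\{a_1\}\times M$, so it is full by (a). Hence any $s+1$ elements lie in a common $R(b)$.

(c) *A reflexive symmetric $E\le M^2$ other than equality is full.* Its transitive closure is full, by simplicity. If $E$ were not full, repeated squaring would give a reflexive symmetric $E'$ which is not full although $E'\circ E'$ is. This contradicts (b) and (a).

For item 1, apply (c) to the relation "$a$ and $a'$ lie in a common $R(b)$". If this relation is equality, $R$ is a graph. Otherwise $R$ is full by (b) and (a).

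For item 2, note that a product of two absorption-free algebras is absorption-free. Indeed, an absorbing subset would have to project onto the first factor, and each of its fibres would have to be the whole second factor.

We use induction on $d$, the case $d\le1$ being trivial. Put $B=Q\times M^{d-2}$, and suppose that $R\le B\times M\times M$ is not full. By induction, omitting either of the last two coordinates gives a full relation. By item 1, each of these coordinates is a function of the remaining ones. So the fibre of $R$ over $b\in B$ is the graph of an automorphism $\pi_b$ of $M$. These graphs cover $M^2$, so each map $b\mapsto\pi_b(a)$ is a homomorphism onto $M$.

For $a\ne a'$, the subdirect relation $\{(\pi_b(a),\pi_b(a'))\mid b\in B\}$ misses the diagonal. By item 1, $\pi_b(a)$ determines $\pi_b(a')$. Thus distinct graphs are disjoint. As $R$ is a subalgebra, they are the classes of a congruence of $M^2$. Applying one fixed $\pi_b^{-1}$ to the second coordinate turns one of the classes into the diagonal. So $M$ is abelian, a contradiction. □

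**Proposition 6** *Suppose that, for every barrier $(V',V)$, all nodes but at most one follow $G(V',V)$. Then the intersection property holds, with a $k$ computable from $|D|$ and $\kappa$.*

*Proof.* Let $\mathcal V$ be a family of subalgebras of $D$, closed under subalgebras. We prove the following by induction on $|\mathcal V|$:

> There is a $k$, independent of $N$ and of the $S_i$, such that every $k$-supported $Z$ with all $Z[c]\in\mathcal V$ meets $\bigcap_iS_i$.

If $\mathcal V$ contains only singletons, then $Z$ is a singleton and $k=1$ works. Otherwise let $V$ be a largest member of $\mathcal V$, and let $r$ work for $\mathcal V\setminus\{V\}$. Put
$$k=r+1+\kappa\,2^{|D|^r}.$$
It suffices to find an $r$-supported $Z'\le Z$ with no $Z'[c]$ equal to $V$. If $V$ is reducible, Lemma 4 provides one.

Suppose that $V$ is irreducible, and let $\pi:V\to M$ be a homomorphism onto a simple algebra with at least two elements. The algebra $V$ is absorption-free, and by hypothesis there is no barrier $(V',V)$. Absorbing and projective subsets pull back along $\pi$, so $M$ has neither. It is not simple affine either. By (F4) it is not abelian, so Lemma 5 applies to it.

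First apply Lemma 4 to each reducible $Q\le D^r$ in turn, in order of non-increasing size. After the step for $Q$, neither $Q$ nor an earlier algebra of the list occurs as an $r$-ary projection. Indeed, every projection equal to $Q$ changes in this step. Any projection which changes is reducible, so by induction it has size at most $|Q|$, and it ends with size less than $|Q|$. There are at most $2^{|D|^r}$ steps. We may therefore assume that $Z$ is $(r+1)$-supported and that each $Z[I]$ with $I\in N^r$ is irreducible, hence absorption-free.

Let $U=\{c\mid Z[c]=V\}$. For $c\in U$, define $\pi_c:Z\to M$ by $\pi_c(z)=\pi(z[c])$. Fix $x\in Z$ and put
$$Z'=\{z\in Z\mid\pi_c(z)=\pi_c(x)\text{ for all }c\in U\}.$$
No $Z'[c]$ equals $V$. It remains to show that $Z'$ is $r$-supported.

Fix a node $i$ and $I\in N^r$. Discard from $U$ each $c$ for which $\pi_c(z)$ is a function of $z[I]$ on $Z$. Among the other coordinates, keep one for each kernel of a map $\pi_c$, and call the resulting set $U_0$.

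By Lemma 5(1), the image of $Z$ in $Z[I]\times M^{U_0}$ has full projections to any two factors. These projections involve at most $r+1$ coordinates of $Z$, so the image of $Z\cap S_i$ is also subdirect and has the same property. By Lemma 5(2), that image is full.

So for each $v\in Z'$ there is $y\in Z\cap S_i$ with $y[I]=v[I]$ and $\pi_c(y)=\pi_c(v)$ for all $c\in U_0$. By the choice of $U_0$, the latter equalities hold for all $c\in U$. Thus $y\in Z'$, which completes the induction.

Finally, let $\mathcal V$ contain all subalgebras of $D$. Given a $k$-agreement, put $S_i=\mathrm{Sg}_i(X_i)$, and let $Z$ be the closure of $\bigcup_iX_i$ under $C$. The closure of $X_i$ under $C$ lies in $Z\cap S_i$ and has the same $k$-ary projections as $Z$. So $Z$ is $k$-supported, and the agreement is realisable. □

### 3.3 Pigeonhole and Counting Obstructions

Let
$$W=\{(p(x,y,x),\,p(x,x,y))\mid p\in C\text{ ternary}\}\subseteq F^2.$$
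We show that the intersection property forces two conditions on any distinct nodes $i$ and $j$.

- **(P)** There are $G,G'\subseteq F$ with $G\times G'\subseteq W$ such that $i$ is $G$-unanimous and $j$ is $G'$-unanimous.
- **(A)** For every affine barrier $(V',V)$, at least one of $i$ and $j$ is $G(V',V)$-unanimous.

Both proofs divide an unsatisfiable combinatorial principle between the two nodes. They use the following encoding.

**Lemma 7** *Let $\Omega_1,\dots,\Omega_m$ be nonempty families of subsets of a nonempty finite set $E$, with union $\Omega$. Suppose that, for each $E'\subseteq E$ of size at most $2k$, the set of traces $\{\omega\cap E'\mid\omega\in\Omega_h\}$ does not depend on $h$. Then there is a $k$-agreement on at most $|D|^4|E|^2$ coordinates whose realisability implies the existence of operations $g_u\in F$, for $u\in E$, such that:*

1. *if each $\omega\in\Omega_h$ contains exactly one of $u_1,\dots,u_L$, then $g_{u_1},\dots,g_{u_L}$ are the minors of some $t\in A_h$;*
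2. *if no $\omega\in\Omega$ contains both $u$ and $u'$, then $(g_u,g_{u'})\in W$.*

*Proof.* Let $N$ be the set of functions $c:\Omega\to D$ which depend only on $\omega\cap\{u,u'\}$, for some $u,u'\in E$. Each $\omega$ defines a tuple $(c(\omega))_{c\in N}$. Let $X_h$ be the set of tuples defined by $\Omega_h$. The hypothesis makes this a $k$-agreement.

Suppose that $s\in\bigcap_h\mathrm{Sg}_h(X_h)$. For each $h$ there is $f_h\in A_h$, with arguments indexed by $\Omega_h$, such that $s[c]=f_h(c|_{\Omega_h})$ for all $c\in N$. Define $g_u(a,b)=s[c]$, where $c(\omega)$ is $b$ if $u\in\omega$ and $a$ otherwise. This operation is obtained from every $f_h$ by substituting variables, so it belongs to $F$.

For item 1, obtain $t$ from $f_h$ by putting $x_l$ in the arguments $\omega$ which contain $u_l$. For item 2, let $p(a,b,b')=s[c]$, where $c(\omega)$ is $b$ if $u\in\omega$, is $b'$ if $u'\in\omega$, and is $a$ otherwise. As before $p\in C$, and it witnesses $(g_u,g_{u'})\in W$. □

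**Lemma 8** *If (P) fails for distinct nodes $i$ and $j$, then for every $k$ there is an unrealisable $k$-agreement on $O(k^6)$ coordinates.*

*Proof.* Let $\varepsilon=2^{-|F|}$ and $L>2k$. Take disjoint sets $P$ and $P'$ of $L^2$ pigeons each, and put $E=(P\cup P')\times\mathbb Z_L$. Given $\sigma:P\times P'\to\mathbb Z_L$, say that $(p,l)$ and $(p',l')$ *clash* if $p\in P$, $p'\in P'$ and $l-l'=\sigma(p,p')$.

Choose $\sigma$ with the following property: whenever at least $\varepsilon L^2$ pigeons on each side select one value each, two of the selections clash. For a uniformly random $\sigma$, this property fails with probability at most
$$(L+1)^{2L^2}(1-1/L)^{\varepsilon^2L^4}\le\exp\big(2L^2\ln(L+1)-\varepsilon^2L^3\big).$$
This is less than $1$ once $L$ exceeds a constant, so we can take $L=O(k)$.

A *placement* is a clash-free subset of $E$ with at most one element for each pigeon. Let $\Omega_j$ consist of the placements which place every pigeon of $P'$. For $h\ne j$, let $\Omega_h$ consist of those which place every pigeon of $P$.

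Let $\omega$ be any placement, and let $|E'|\le2k$. Extend $\omega\cap E'$ by giving each unplaced $p\in P$ a value $l$ such that $(p,l)$ neither belongs to $E'$ nor clashes with an element of $E'$. This is possible, because each element of $E'$ excludes at most one value. The same works for $P'$. So every $\Omega_h$ has the traces of all placements, and Lemma 7 applies with $|E|=2L^3$.

Suppose that the resulting agreement is realisable, and put $G_p=\{g_{(p,l)}\mid l\in\mathbb Z_L\}$. By Lemma 7(1), node $i$ is $G_p$-unanimous for $p\in P$, and node $j$ is $G_p$-unanimous for $p\in P'$. Some set $G$ equals $G_p$ for at least $\varepsilon L^2$ pigeons of $P$, and some $G'$ does so for at least $\varepsilon L^2$ pigeons of $P'$.

Let $g\in G$ and $g'\in G'$. Let each of these pigeons select a value carrying $g$ or $g'$, according to its side. Two selections clash, so $(g,g')\in W$ by Lemma 7(2). Thus (P) holds, a contradiction. □

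**Lemma 9** *If (A) fails for distinct nodes $i$ and $j$, then for every $k$ there is an unrealisable $k$-agreement on $O(k^4)$ coordinates.*

*Proof.* Let $(V',V)$ be a barrier at which (A) fails, with quotient module $M$ over $K$. Each $g\in F$ induces $(1-\alpha(g))x+\alpha(g)y$ on $M$, for a unique $\alpha(g)\in K$. We have $g\in G(V',V)$ exactly when $\alpha(g)=0$.

Fix $h\in\{i,j\}$, and call $t\in A_h$ *admissible* if all its minors lie in $F$. We claim that
$$\sum_l\alpha(t_l)=1\qquad\text{for every admissible }t.\tag{3}$$
This needs proof, since $t$ itself need not act on $M$.

Let $\mathfrak a$ be the set of values $\sum_l\alpha(t_l)-1$ for admissible $t$. Projections give the value $0$, and dummy arguments do not change the value. Suppose that $f\in C$ induces $\sum_r\beta_rz_r$, and that $t^1,\dots,t^s$ are admissible and have the same arity. Then $f(t^1,\dots,t^s)$ is admissible, and its $l$-th minor has coefficient $\sum_r\beta_r\alpha(t^r_l)$. Using $z_1+z_2-z_3$ and $\beta z_1+(1-\beta)z_2$, with a projection in the last argument, we see that $\mathfrak a$ is a left ideal.

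Next let $t$ give the value $a$, and let $g\in F$ have $\alpha(g)=\beta$. The operation $t(g(x_0,x_1),\dots,g(x_0,x_L))$ has the minors $g(y,x)$ and $t_l(x,g(x,y))$, so it is admissible. Its coefficients sum to $(1-\beta)+(1+a)\beta=1+a\beta$. Thus $\mathfrak a$ is a two-sided ideal, and it equals $0$ or $K$.

If $\mathfrak a=K$, choose an admissible $t$ with $\sum_l\alpha(t_l)=0$. Some $f\in C$ then induces $z-\sum_l\alpha(t_l)x_l$. All minors of $f(t(\mathbf x),\mathbf x)$ have coefficient $0$, so $h$ is $G(V',V)$-unanimous, contrary to assumption. This proves (3).

Now put $L=2k+1$. Take disjoint sets $P$ and $P'$ of $L$ pigeons each, and $2L-1$ holes. Let $E$ be the set of all pigeon–hole edges. Let $\Omega_j$ consist of the matchings which cover $P'$ and all holes. For $h\ne j$, let $\Omega_h$ consist of those which cover $P$ and all holes.

Let $\omega$ be any matching, let $|E'|\le2k$, and put $s=|\omega\cap E'|$. Delete the endpoints of $\omega\cap E'$ and one pigeon of $P'$ not touched by $E'$. The remaining complete bipartite graph splits into $2L-1-s$ perfect matchings, and it contains at most $2k-s$ edges of $E'$. So one of these matchings avoids $E'$. Together with $\omega\cap E'$, it gives a member of $\Omega_i$ with the trace of $\omega$. The same works for $\Omega_j$, so Lemma 7 applies with $|E|=O(k^2)$.

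Suppose that the resulting agreement is realisable. By Lemma 7(1) and (3), the coefficients $\alpha(g_u)$ sum to $1$ over the edges at each pigeon, and over the edges at each hole. Summing over $E$ in these two ways gives $2L=2L-1$ in $K$, which is impossible. □

### 3.4 The Characterisation

**Theorem 10 (Intersection theorem)** *For finite languages $\Gamma_1,\dots,\Gamma_m$ satisfying (S), the following are equivalent:*

1. *the intersection property;*
2. *conditions (P) and (A) for all distinct nodes;*
3. *the barrier condition.*

*These conditions are decidable. If they hold, a suitable $k$ is computable. If they fail, then for every $k$ there is an unrealisable $k$-agreement on $O(k^6)$ coordinates.*

*Proof.* Lemmas 8 and 9 give $1\Rightarrow2$, and also the last assertion once the equivalence is proved. Lemma 2 and Proposition 6 give $3\Rightarrow1$.

For $2\Rightarrow3$, let $(V',V)$ be a projective barrier. We first show that
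$$G\times G'\subseteq W\quad\text{implies}\quad G\subseteq G(V',V)\ \text{ or }\ G'\subseteq G(V',V).\tag{4}$$
Suppose that $g\in G\setminus G(V',V)$, and let $g'\in G'$. Write $g=p(x,y,x)$ and $g'=p(x,x,y)$ with $p\in C$. The position of $p$ which witnesses projectivity cannot be the first or the third, since then $g\in G(V',V)$. So it is the second, and $g'\in G(V',V)$. This proves (4).

By (4), (P) and (A), at each barrier one of any two nodes is $G(V',V)$-unanimous. This is the barrier condition.

For decidability, let $2'$ be condition 2 with "is $G$-unanimous" replaced everywhere by "follows $G$". Lemma 2 gives $2\Rightarrow2'$. By (4) and Proposition 6, $2'\Rightarrow1$. So it suffices to decide $2'$.

The polymorphisms of any given arity can be listed, which gives $F$ and $W$. By identifying repeated arguments, the subalgebras, congruences and polynomials of an algebra $Y$ are determined by the operations of arity at most $|Y|^2+1$. Hence all moves, and all the structures $\mathfrak B_i(G)$, are computable. By (F4), a simple quotient is affine exactly when it is abelian and some ternary $p\in C$ satisfies $p(x,y,y)=p(y,y,x)=x$ on it. So the affine barriers are computable too.

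Finally, (F3) decides whether a node follows a set $G$. The NU polymorphisms which exist can be found by search. This gives $\kappa$, and then $k$. □

We can now state the main result.

**Theorem 11 (Lossless p2p systems)** *A schema in the sense of Definition 1 is lossless at $o$ if and only if:*

- *(a) every node has a directed path to $o$;*
- *(b) every node not reachable from $o$ has an NU polymorphism;*
- *(c) the barrier condition holds.*

*This is decidable. If (a)–(c) hold, there is a computable $k$ such that, for every $q$ and on all data, the system of width $k+q$ gives the classical answers to all $q$-ary queries at $o$. Otherwise, for every $k$, the system of width $k$ misses a classical answer to a unary query at $o$ on some classically consistent data with $O(k^6)$ public constants. The implied constant depends on the schema.*

*Proof.* Decidability follows from Theorem 10 and (F3). We use Lemma 1 throughout, and count a node as reachable from itself.

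*Suppose that (a)–(c) hold.* Take $k$ from Theorem 10, and increase it so that it is at least the arity of an NU polymorphism of each node in (b). Consider a $(k+q)$-family, a tuple $\mathbf c\in N^q$, and $x\in X_o$.

By (a), the $(k+q)$-ary projections of $X_o$ are contained in those of each $X_i$. They are equal if $i$ is reachable from $o$. If it is not, then (b) and (F2) give $X_o\subseteq S_i$, and we replace $X_i$ by $X_o$. We now have a $(k+q)$-agreement with $X_i\subseteq S_i$.

Keep in each $X_i$ only the tuples which agree with $x$ on $\mathbf c$. This is a $k$-agreement, so it is realisable. By idempotence, a realising tuple is a member of $\bigcap_iS_i$ which agrees with $x$ on $\mathbf c$. Hence $X_o[\mathbf c]\subseteq(\bigcap_iS_i)[\mathbf c]$, and every classical answer is a p2p answer.

*Suppose that (a) fails at node $i$.* Use one public constant $c$, and let the only fact say, at node $i$, that $c$ has type $d$. Put $X_j=\{d\}$ for the nodes reachable from $i$, and $X_j=D$ for the others. This is a $k$-family with $X_o=D$. So the classical answer $c$ to the query $\{d\}$ is missed.

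*Suppose that (b) fails at node $i$.* Let $L=k+2$, and use the coordinates $(l,a,b)\in\{1,\dots,L\}\times D^2$. Let $v$ have the value $a$ at $(l,a,b)$. Let $y_r$ have the value $b$ there if $l=r$, and $a$ otherwise. The set $S=\mathrm{Sg}_i(\{y_1,\dots,y_L\})$ $k$-covers $v$. It does not contain $v$, because $A_i$ has no NU operation.

Project $S$ and $v$ to a minimal set $N$ of coordinates on which $v\notin S$, and choose $c\in N$. Let $S_i=S$, let node $o$ fix every public constant except $c$ to its value in $v$, and give the other nodes no facts. These data are consistent by minimality, and $c$ is a classical answer to $D\setminus\{v[c]\}$. Put $X_j=\{v\}$ for the nodes reachable from $o$, and $X_j=S$ for the others. This $k$-family shows that the answer is missed.

*Suppose that (c) fails.* Take an unrealisable $(k+1)$-agreement $X_1,\dots,X_m$ on a set $N_0$ of $O(k^6)$ coordinates. Use the public constants $N=N_0\times\{1,\dots,m\}$, and let node $i$ impose $\mathrm{Sg}_i(X_i)$ on the $i$-th copy of $N_0$. These data are consistent.

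Add at node 1, one at a time, the facts saying that $(c,i)$ and $(c,1)$ have the same type. With all of them the data are inconsistent. Stop just before the first fact which causes inconsistency, and let it concern $(c,i)$ and $(c,1)$. These two constants have different types in every classical model of the present data. On the other hand, repeating the tuples of each $X_h$ on all $m$ copies gives a $(k+1)$-agreement, and so a $k$-family, in which they always have the same type.

Choose $d\in X_1[c]$. If no classical model gives $(c,1)$ the type $d$, then $(c,1)$ is a missed answer to $D\setminus\{d\}$. Otherwise add at node 1 the fact that $(c,1)$ has type $d$. The data remain consistent, and $(c,i)$ is now a classical answer to $D\setminus\{d\}$. Keeping only the tuples with value $d$ at $c$ leaves a $k$-agreement, which shows that this answer is missed. □

### 3.5 Acyclic, Boolean and Homogeneous p2p Systems

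In three special cases the conditions take a simple form. The last one recovers the known case of a single algebra.

**Corollary 12** *Consider a schema in the sense of Definition 1.*

1. *If the network is acyclic, the schema is lossless at $o$ if and only if every other node has a path to $o$ and an NU polymorphism.*
2. *If the network is strongly connected and $D=\{0,1\}$, the schema is lossless if and only if at most one node lacks an NU polymorphism, or all the languages are Horn, or all are dual Horn.*
3. *If the network is strongly connected and all the languages are equal, the schema is lossless if and only if no subalgebra of $D$ has a quotient which is simple affine or is a two-element set with only projections.*

*Proof.* For item 1, under (a) no other node is reachable from $o$. A node with an NU polymorphism is $G(V',V)$-unanimous at every barrier, so (b) implies (c).

For item 2, recall that Horn and dual Horn mean preserved by $\wedge$ and by $\vee$. If $\wedge\in C$, the only possible barrier is $(\{0\},D)$, and $\wedge$ makes every node unanimous for it. The case of $\vee$ is dual. Otherwise $F=\{x,y\}$, so unanimity at a barrier means having an NU polymorphism. By Post's classification [16], either $C$ contains the majority operation, or it consists of the projections, or it consists of the idempotent affine operations. In the first case all nodes have an NU polymorphism. In the other two cases a barrier exists.

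For item 3, a class of such a quotient gives a barrier. No operation of $C$ has all its minors equal to $x$ on the quotient, so (c) fails. If there is no such quotient, there is no affine barrier, and every projective subset of a subalgebra of $D$ is absorbing [21, Lemma 3.4]. So (c) holds. □

Losslessness cannot be tested on subsystems of two nodes. By item 2, a complete network of two Horn-3-SAT nodes and one 2-SAT node loses answers at every width, although any two of its nodes form a lossless schema. The next example shows a lossless schema in which no node has an NU polymorphism or bounded width.

*Example 1.* Let the types be `Male`, `Female` and `Company`, and call the first two *persons*. Take two nodes with edges in both directions. Both languages contain equality and all nonempty unary relations. Node 1 also has the ternary relation "three persons, not all of the same sex". Node 2 also has "at least one person and at least one company among three". Each node's consistency problem is NP-complete.

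Let $h(x,y)$ be $x$ if both arguments are persons, and $y$ otherwise. Then $h\in F$. Let $t(x_1,x_2,x_3)$ be the repeated value if some argument is a company and two arguments are equal, and $x_1$ otherwise. Let $t'(x_1,x_2,x_3)$ be the majority value if all arguments are persons, and $x_1$ otherwise. Then $t\in A_1$ has the minors $h(y,x),x,x$, and $t'\in A_2$ has the minors $h(x,y),x,x$.

The operation $p(x,y,z)=h(y,z)$ puts $(h(y,x),h(x,y))$ in $W$, and every pair in $F^2$ with an entry $x$ lies in $W$. So (P) holds. Each two-element subset of $D$ is a subalgebra on which $C$ preserves the not-all-equal relation, and hence acts by projections. So there is no affine barrier, and (A) holds. The schema is therefore lossless.

## 4 Conclusions

For nodes which share finitely many types and satisfy (S), one can decide from the schema alone whether exchanging certain facts of bounded width gives the classical answers about public individuals. Neither minimal models nor tractability is necessary. Apart from the conditions on the direction of the edges, what matters is that at most one node fails to be unanimous at each barrier. When two nodes fail at the same barrier, a pigeonhole or counting principle can be divided between two nodes so that no bounded width detects it.

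The theorem concerns the information carried by the rules of Definition 3. It does not bound the cost of reasoning inside a node, and it does not cover rules which export private constants or use auxiliary predicates. The width given by the proof is very large, and we have not tried to optimise it or the exponent in the lower bound.

Two questions remain open. The first is whether the requirement in (S) that nodes share all definable unary relations can be dropped; it is used in Lemmas 2 and 3, but not in the lower bounds. The second concerns inconsistency. The rules used here pass a contradiction on to every node downstream, and it would be useful to know how many classical answers can be kept when an inconsistent node must be isolated.

## References

1. P. Adjiman, P. Chatalic, F. Goasdoué, M.-C. Rousset, L. Simon. Distributed reasoning in a peer-to-peer setting: application to the Semantic Web. *J. Artificial Intelligence Research* 25, 2006.
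2. K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.
3. L. Barto. Finitely related algebras in congruence distributive varieties have near unanimity terms. *Canad. J. Math.* 65, 2013.
4. L. Barto. The collapse of the bounded width hierarchy. *J. Logic and Computation* 26, 2016.
5. L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8, 2012.
6. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61, 2014.
7. L. Barto, M. Kozik, J. Tan, M. Valeriote. Sensitive instances of the constraint satisfaction problem. arXiv:2005.00266, 2020.
8. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Systems* 39, 2014.
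9. D. Calvanese, G. De Giacomo, M. Lenzerini, R. Rosati. Logical foundations of peer-to-peer data integration. *PODS*, 2004.
10. E. Franconi, G. Kuper, A. Lopatenko, L. Serafini. A robust logical and computational characterisation of peer-to-peer database systems. arXiv:cs/0308013, 2003.
11. D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.* 27, 1968.
12. A. Halevy, Z. Ives, D. Suciu, I. Tatarinov. Schema mediation in peer data management systems. *ICDE*, 2003.
13. D. Hobby, R. McKenzie. *The Structure of Finite Algebras.* AMS, 1988.
14. P. Marković, M. Maróti, R. McKenzie. Finitely related clones and algebras with cube terms. *Order* 29, 2012.
15. G. Nelson, D. Oppen. Simplification by cooperating decision procedures. *ACM Trans. Programming Languages and Systems* 1, 1979.
16. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.
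17. Á. Szendrei. Idempotent algebras with restrictions on subalgebras. *Acta Sci. Math. (Szeged)* 51, 1987.
18. M. Valeriote. Finite simple abelian algebras are strictly simple. *Proc. AMS* 108, 1990.
19. M. Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math.* 61, 2009.
20. D. Zhuk. The existence of a near-unanimity function is decidable. *Algebra Universalis* 71, 2014.
21. D. Zhuk. Strong subalgebras and the constraint satisfaction problem. arXiv:2005.00593, 2020.
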